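\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_d}
\newcommand{\Bc}{\overline{\mathbb{B}}_d}
\newcommand{\Sph}{\mathbb{S}_{d-1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xc}{\overline{\mathcal{X}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\UU}{\mathrm{U}_d}
\newcommand{\F}{\mathbf{F}_\pm}
\newcommand{\Q}{\mathbf{Q}_\pm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regularity of Center-Outward Distribution and Quantile Functions\\ when the Density Vanishes at the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
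We prove that the center-outward quantile function of every log-concave density on $\R^d$ is a homeomorphism from the open unit ball onto the interior of the support. Neither the origin nor a median set has to be removed. The same holds for every quasi-concave density that is continuous on its support, and for several classes of multimodal densities. The homeomorphism theorems of del Barrio, Gonz\'alez-Sanz and Hallin and of Wang and Li require a density that stays away from zero at the boundary of the support, whereas ours allows it to vanish at any rate. For densities comparable to a power of a concave function, which include all those covered by these theorems, we also extend the quantile function continuously to the closed ball, with values at infinity if the support is unbounded. The main step is a reflection inequality that keeps the median off the boundary.
\end{abstract}

\noindent\textit{Keywords:} Optimal transportation; multivariate quantiles; center-outward median; log-concave distributions; moving planes.

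\section{Introduction: center-outward quantiles and the boundary of the support}

The quantile intervals of a univariate distribution with a positive density on an interval grow continuously from the median until they exhaust the support. Measure transportation offers a way of carrying this picture over to $\R^d$, where no natural order is available. It was proposed by Chernozhukov et al.~\cite{CGHH} and developed by Hallin et al.~\cite{HBCM}, to which we refer for the associated distribution-free ranks and signs.

Let $\UU$ be the \emph{spherical uniform} distribution on the open unit ball $\B$, that is, the law of a uniform direction multiplied by an independent uniform radius. Its density $u_d$ is proportional to $|u|^{1-d}$. Given a probability measure $\PP$ with density $p$, McCann's theorem \cite{McCann} provides a unique convex function $\psi$ on $\B$ such that $\psi(0)=0$ and $\nabla\psi$ pushes $\UU$ forward to $\PP$. Put
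\begin{equation}\label{phi}
\varphi(x):=\sup_{u\in\B}\big(\ip{u}{x}-\psi(u)\big),\qquad x\in\R^d .
\end{equation}
The \emph{center-outward quantile} and \emph{distribution functions} of $\PP$ are $\Q:=\nabla\psi$ and $\F:=\nabla\varphi$, and $K:=\partial\psi(0)$ is its \emph{median set}. A priori, both maps are defined only almost everywhere. The univariate picture is recovered when $\Q$ is a homeomorphism: the quantile contours $\Q(r\Sph)$, where $\Sph$ is the unit sphere and $0<r<1$, are then disjoint topological spheres around a single median.

Caffarelli's regularity theory \cite{Ca1,Ca2,Ca3} and its extensions to unbounded supports and doubling measures \cite{CF,JS,FJ} do not settle this question, because $u_d$ is unbounded and $\UU$ is not doubling on convex sets. Figalli \cite{Fi2} showed that $\Q$ is a homeomorphism from $\B\setminus\{0\}$ onto $\R^d\setminus K$ when $p$ and $1/p$ are locally bounded on $\R^d$. Del Barrio, Gonz\'alez-Sanz and Hallin \cite{BGH} considered distributions carried by an open convex set $\X$, under the following condition (see \cite{BG} for nonconvex supports).

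\medskip
\noindent\textbf{Assumption A.} The functions $p$ and $1/p$ are bounded on every bounded subset of $\X$.
\medskip

\noindent Their main result, Theorem~2.5, states that $\Q$ is then a homeomorphism from $\B\setminus\{0\}$ onto $\X\setminus K$. Wang and Li \cite{WL} have recently sharpened and corrected this statement. Under Assumption~A, they prove that $K$ is a single point $m$ and that $\Q$ is a homeomorphism from $\B\setminus N_m$ onto $\X\setminus\{m\}$, where $N_m$ is the outer normal cone of $\Xc$ at $m$. For $d\geq4$ they give examples with $m\in\partial\X$. An entire radius is then mapped to $m$, and all the contours meet there. They also show that $m\in\X$ in several situations, among them $d\leq 3$ and, through a classification of blow-up limits, the case where $p$ has a Lebesgue value or a small oscillation at $m$.

Assumption~A excludes every density that tends to zero somewhere on $\partial\X$. It thus excludes most Dirichlet and Wishart distributions, as well as vectors with independent lognormal or inverse Gaussian components. Our purpose is to remove this restriction. Theorem~\ref{main} below does three things.
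\begin{itemize}
\item[(i)] It proves uniqueness of the median, and the homeomorphism between $\B\setminus N_m$ and $\X\setminus\{m\}$, for all densities that are comparable on bounded sets to a bounded quasi-concave function. There is no condition on the rate of vanishing at $\partial\X$.
\item[(ii)] It shows that $m\in\X$, so that $\Q:\B\to\X$ is a homeomorphism, under a one-sided condition which says roughly that $p$ does not increase towards the boundary. This covers \emph{every log-concave density in every dimension}, and the other classes listed in Corollary~\ref{classes}.
\item[(iii)] Under a doubling-type condition weaker than Assumption~A, it extends $\Q$ continuously to the closed ball. In the situation of (ii), the extension is a homeomorphism onto the support completed by its directions at infinity.
\end{itemize}
Under Assumption~A, item (i) is due to Wang and Li, and so is item (ii) for densities that are continuous and positive on $\Xc$. Item (iii) is a counterpart, for $\UU$ and possibly unbounded supports, of the boundary continuity results in \cite{Ca4,JS}. We do not address the sharp rate at the origin or the bound on $\dim N_m$ obtained in \cite{WL} under Assumption~A.

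When $p$ vanishes at the median, the Monge--Amp\`ere measure of $\psi$ is not comparable to $\UU$, and the blow-up analysis of \cite{WL} is not available. When $p$ vanishes to infinite order, $\PP$ is not doubling either. We therefore work directly with the balance of mass. The key point is that the symmetry of $\UU$ yields an inequality between the probabilities of a set and of its mirror image (Lemma~\ref{reflection}). At a boundary median, this inequality would force the probability of certain sets to decay faster than any power of their depth, and this we can exclude.

Section~2 sets up the notation, studies the contact sets of the two potentials, and proves the main result. Section~3 gives two consequences, on the uniform convergence of quantile functions and on the location of the median.

\section{Regularity for densities vanishing at the boundary}

\subsection{Center-outward potentials}

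Throughout, $d\geq2$, the set $\X\subseteq\R^d$ is open and convex, and $p$ is positive on $\X$ and zero elsewhere. We write $\sigma$ for the uniform probability on $\Sph$, and $c,C$ for positive constants that may change from line to line. The facts from convex analysis that we use can be found in \cite{Rock}.

Extend $\psi$ to $\Bc$ by lower semicontinuity, the value $+\infty$ being allowed on $\Sph$. The function $\varphi$ in \eqref{phi} is convex, nonnegative and $1$-Lipschitz, and its zero set is the compact set $K$. Since $\X$ is convex, $\partial\psi(\B)\subseteq\Xc$ (see \cite[Theorem~25.6]{Rock}). The function
\[
D(u,x):=\psi(u)+\varphi(x)-\ip{u}{x},\qquad u\in\Bc,\ x\in\R^d,
\]
is nonnegative, lower semicontinuous, and convex in each variable. For $x\in\Xc$ and $u\in\Bc$, define the \emph{contact sets}
\[
\Gamma_x:=\{u\in\Bc: D(u,x)=0\},\qquad \Gamma^u:=\{x\in\Xc: D(u,x)=0\}.
\]
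They are closed and convex. We have $\Gamma_x=\partial\varphi(x)$ and, for $u\in\B$, $\Gamma^u=\partial\psi(u)$; these sets are nonempty and compact, and almost all of them are singletons. Since $\UU$ and $\PP$ have a coupling concentrated on $\{D=0\}$, we obtain the balance of mass
\begin{equation}\label{balance}
\PP(E)\leq\UU(A)\quad\text{whenever $\Gamma_x\cap A\neq\emptyset$ for $\PP$-almost every $x\in E$},
\end{equation}
and the same statement with the roles of $\PP$ and $\UU$ exchanged.

The relation $\{D=0\}$ is monotone: $\ip{u-u'}{x-x'}\geq0$ if $D(u,x)=D(u',x')=0$. It follows that
\begin{equation}\label{infinity}
D(u_n,x_n)=0,\quad u_n\to u,\quad |x_n|\to\infty,\quad x_n/|x_n|\to\theta\qquad\Longrightarrow\qquad u=\theta,
\end{equation}
because $\ip{u-u'}{\theta}\geq0$ for all $u'\in\B$. Since $\varphi$ is $1$-Lipschitz, we also have
\begin{equation}\label{ray}
|u|=1,\quad D(u,x)=0\qquad\Longrightarrow\qquad D(u,x+tu)=0\ \text{ for all }t\geq0 .
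\end{equation}
Next, $D(a,b)+D(a',b)-2D(\frac{a+a'}2,b)$ does not depend on $b$. Hence
\begin{equation}\label{mid}
D(a,b)+D(a',b)\leq 2D\big(\tfrac{a+a'}2,b\big)+D(a,b')+D(a',b'),
\end{equation}
and this remains true if the two arguments of $D$ are exchanged. Finally, for $\theta\in\Sph$ and $0<t<1$, put $k_\theta(t):=\psi(t\theta)$ and $H_\theta(t):=tk_\theta'(t)-k_\theta(t)$, where $k'_\theta$ is the right derivative. The function $H_\theta$ is nonnegative and nondecreasing, and
\begin{equation}\label{H}
\varphi(x)=t\ip{\theta}{x}-k_\theta(t)\leq H_\theta(t)\qquad\text{for all }x\in\Gamma^{t\theta}.
\end{equation}

Let $\Omega$ be open and convex. A vector $\xi$ is \emph{inward} at $z\in\overline\Omega$ if $z+s\xi\in\Omega$ for small $s>0$. Equivalently, $\ip{\xi}{n}<0$ for every nonzero $n$ in the outer normal cone of $\overline\Omega$ at $z$. The inward vectors form an open convex cone whose polar is the normal cone. For $\Omega=\X$, we denote the normal cone at $x$ by $N_x$; thus $N_x=\{0\}$ if and only if $x\in\X$.

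Put $\ell_x(u):=\ip{u}{x}-\varphi(x)$ and $\tilde\psi:=\sup_{x\in\Xc}\ell_x$. The function $\tilde\psi$ agrees with $\psi$ on $\B$, and hence on $\Bc$ by continuity along radii. The sum rule for subdifferentials \cite[Theorem~23.8]{Rock}, applied to $\varphi$ and the convex indicator of $\Xc$, gives, for $x\in\Xc$,
\begin{equation}\label{Cx}
C_x:=\{u\in\R^d:\tilde\psi(u)=\ell_x(u)\}=\Gamma_x+N_x,\qquad C_x\cap\Bc=\Gamma_x .
\end{equation}
In particular, $N_x$ is the recession cone of $C_x$.

We say that $\xi$ \emph{exposes} the point $z$ of a closed convex set $\Sigma$ if $z$ is the unique maximizer of $\ip{\xi}{\cdot}$ on $\Sigma$. If the support function of $\Sigma$ is finite on an open set, it is differentiable almost everywhere there, so almost every $\xi$ in that set exposes a point of $\Sigma$.

\subsection{Some results on contact sets}

Recall that $q$ is \emph{quasi-concave} if $q((1-t)x+ty)\geq\min(q(x),q(y))$ for $0\leq t\leq1$. The following weakening of Assumption~A, which corresponds to $q\equiv1$, is in force for the rest of the paper.

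\medskip
\noindent\textbf{Assumption B.} There is a quasi-concave function $q:\X\to(0,\infty)$ such that $q$, $p/q$ and $q/p$ are bounded on every bounded subset of $\X$.
\medskip

A positive density $f$ on an open convex set $\Omega$ will be called \emph{halving at $a\in\overline\Omega$ on the set $O$} if $f(\frac{a+x}2)\geq cf(x)$ for all $x\in\Omega\cap O$. The corresponding measure $\mu$ then satisfies $\mu(\frac{a+E}2)\geq 2^{-d}c\,\mu(E)$ for Borel sets $E\subseteq\Omega\cap O$.

\begin{Lemma}\label{qc}
Let $q$ be positive and quasi-concave on an open convex set $\Omega$, and bounded on bounded sets.
\begin{itemize}
\item[(i)] $q$ is bounded away from zero on compact subsets of $\Omega$, and is halving at every point of $\Omega$ on every bounded set.
\item[(ii)] If $\xi$ is inward at every point of a compact set $M\subseteq\overline\Omega$, there are $c,s_0>0$ such that $x+s\xi\in\Omega$ and $q(x+s\xi)\geq c\,q(x)$ for $0\leq s\leq s_0$ and all $x\in\Omega$ close enough to $M$.
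\end{itemize}
\end{Lemma}

\begin{proof}
A compact subset of $\Omega$ lies in a polytope with vertices in $\Omega$, on which $q$ is at least its smallest value at a vertex. The halving property follows from $q(\frac{a+x}{2})\geq\min(q(a),q(x))$ and the upper bound on $q$. For (ii), compactness gives $s_0$ with $M+s_0\xi\subseteq\Omega$. For $x$ near $M$, the point $x+s_0\xi$ stays in a compact subset of $\Omega$, and $q(x+s\xi)\geq\min(q(x),q(x+s_0\xi))\geq c\,q(x)$.
\end{proof}

We start with the contact set $\Gamma^0=K$. For $h>0$, the set $S_h:=\{x\in\X:\varphi(x)\leq h\}$ is bounded and convex. Let $v_1\neq v_2$ be points of $\Xc$ with $\varphi(v_i)\leq h$, and let $v_*$ be their midpoint. Take $x\in S_h$ and $u\in\Gamma_{(v_*+x)/2}$. Since $D(0,\cdot)=\varphi$, two applications of \eqref{mid} give $D(u,v_*)\leq2h$ and $D(u,v_1)+D(u,v_2)\leq6h$. Therefore $|\ip{u}{v_1-v_2}|\leq7h$. A centered slab of half-width $t$ has $\UU$-probability at most $\int_0^1\min(1,Ct/r)\,dr$. By \eqref{balance}, every Borel set $E\subseteq S_h$ thus satisfies
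\begin{equation}\label{slab}
\PP\Big(\frac{v_*+E}2\Big)\leq Ct\Big(1+\log_+\frac1t\Big),\qquad t:=\frac{h}{|v_1-v_2|}.
\end{equation}

Playing such a slab estimate against an integral along radii is the method of \cite[Section~2]{WL}. In our setting \eqref{slab} does not control $\PP(S_h)$, so we apply the method to two ends of $K$ and use the end where the density is smaller.

\begin{Lemma}\label{unique}
The set $K$ consists of a single point $m\in\Xc$.
\end{Lemma}

\begin{proof}
Otherwise $K$ has two distinct points $z_1,z_2$ exposed by unit vectors $\theta_1,\theta_2$. Let $O_i$ be the open ball of radius $|z_1-z_2|/3$ about $z_i$, and put $E_i(h):=S_h\cap O_i$.

Given a small $h$, choose $v_i\in E_i(h)$ with $q(v_i)\geq\frac12\sup_{E_i(h)}q$, and let $j$ be an index for which $q(v_j)$ is smaller. Then $q(v_*)\geq q(v_j)$, so $q(\frac{v_*+x}2)\geq q(x)/2$ on $E_j(h)$. Hence \eqref{slab} gives
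\begin{equation}\label{ends}
\min_{i=1,2}\PP(E_i(h))\leq Ch\log(1/h).
\end{equation}

There are $t_0\in(0,1)$ and spherical caps $\Theta_i$ about $\theta_i$ such that $\Gamma^{t\theta}\subseteq O_i$ for $\theta\in\Theta_i$ and $0<t\leq t_0$. Indeed, $\ip{\theta}{x-z_i}\geq0$ for $x\in\Gamma^{t\theta}$ by monotonicity. As $t\to0$ and $\theta\to\theta_i$, every cluster point of such points $x$ belongs to $K$, and must therefore be $z_i$.

Let $\tau_\theta(h)$ be the length of the interval $\{t\in(0,t_0):H_\theta(t)\leq h\}$, and let $L$ be a Lipschitz constant of $\psi$ on $t_0\Bc$. Since $(k_\theta/t)'=H_\theta/t^2$, Tonelli's theorem yields
\[
\int_0^\infty\Big(\frac1{\tau_\theta(h)}-\frac1{t_0}\Big)dh=\int_0^{t_0}\frac{H_\theta(t)}{t^2}\,dt\leq2L .
\]
By \eqref{H} and the balance of mass, $\PP(E_i(h))\geq\int_{\Theta_i}\tau_\theta(h)\,d\sigma(\theta)$. The Cauchy--Schwarz inequality then gives $\sigma(\Theta_i)^2/\PP(E_i(h))\leq\int_{\Theta_i}\tau_\theta(h)^{-1}d\sigma(\theta)$. So both functions $h\mapsto1/\PP(E_i(h))$ are integrable near $0$, which contradicts \eqref{ends}.
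\end{proof}

The next lemma is a version of Caffarelli's localization theorem \cite{Ca1}. The idea of counting disjoint sets in the image of a section comes from \cite{JS,FJ}. The doubling of the target measure used there is replaced by a contraction towards a point of nearly maximal density. We need the lemma in both directions. Accordingly, $(\Omega,\mu)$ and $(\Omega',\nu)$ stand for $(\B,\UU)$ and $(\X,\PP)$ \emph{in either order}, and we write $D(a,b)$ with $a\in\overline\Omega$ and $b\in\overline{\Omega'}$.

\begin{Lemma}\label{local}
Let $\Sigma\subseteq\overline\Omega$ be closed and convex, let $\xi$ expose $z\in\Sigma$, and put $\omega(a):=\ip{\xi}{a-z}$. Let $z'\in\Sigma$ satisfy $\omega(z')=-1$, and set
\[
z_*:=\frac{z+z'}2,\qquad \Sigma_1:=\Sigma\cap\{\omega\geq-1\},\qquad M:=\{b\in\overline{\Omega'}:D(z,b)=D(z',b)=0\}.
\]
Then the following conditions cannot all hold.
\begin{itemize}
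\item[(a)] $M$ is nonempty and compact. For every $b\in M$, we have $\{a\in\overline\Omega:D(a,b)=0\}=\Sigma$, and $\xi$ is inward for $\Omega'$ at $b$.
\item[(b)] Near $M$, the density of $\nu$ is comparable to a function $q$ on $\Omega'$ as in Lemma~\ref{qc}.
\item[(c)] The density of $\mu$ is halving at $z_*$ on an open convex neighbourhood $O$ of $\Sigma_1$.
\end{itemize}
\end{Lemma}

\begin{proof}
Assume that they do. The set $\Sigma_1$ is compact because $\xi$ exposes $z$. For small $h>0$, let
\[
W_h:=\{b\in\Omega':D(z,b)+D(z',b)\leq h\}.
\]
This set is convex, and it is nonempty, as one sees by moving slightly from a point of $M$ towards a point of $\Omega'$. Since $M$ is the compact zero set of the lower semicontinuous convex function defining $W_h$, we have $\sup_{b\in W_h}\operatorname{dist}(b,M)\to0$ as $h\to0$. Choose $v=v_h\in W_h$ with $q(v)\geq\frac12\sup_{W_h}q$, and put
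\[
T_h:=\{a\in\overline\Omega:D(a,v)\leq4h,\ \omega(a)\geq-1\}.
\]
This convex set contains $z$ and $z'$. By (a) and lower semicontinuity, every cluster point as $h\to0$ of points of $T_h$ lies in $\Sigma_1$. As $T_h$ is convex and contains $z$, it follows that $\sup_{a\in T_h}\operatorname{dist}(a,\Sigma_1)\to0$. In particular, $T_h\subseteq O$ for small $h$, and $\delta_h:=\sup_{T_h}\omega\to0$.

\emph{Step 1: $\mu(T_h)$ is much larger than $\nu(W_h)$.} Fix an integer $n$ and consider the sets
\[
W^j:=\frac{v+W_h}2+2jh\,\xi,\qquad j=1,\dots,n .
\]
Up to an additive constant, $\ip{b}{z-z'}$ equals $D(z',b)-D(z,b)$. It therefore varies by at most $h$ on $(v+W_h)/2$. Since $\ip{\xi}{z-z'}=1$, the sets $W^j$ are disjoint. The choice of $v$ gives $q(\frac{v+b}2)\geq q(b)/2$ for $b\in W_h$. By Lemma~\ref{qc}(ii), if $h$ is small enough in terms of $n$, then $W^j\subseteq\Omega'$ and $\nu(W^j)\geq c\,\nu(W_h)$, with $c$ independent of $n$ and $h$.

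Let $\hat b=\frac{v+b}2+t\xi$, where $b\in W_h$ and $t=2jh$, and let $a\in\overline\Omega$ satisfy $D(a,\hat b)=0$. We claim that $a\in T_h$. By convexity, every $a'$ on the segment $[z,a]$ satisfies
\begin{align*}
0\geq D(a',\hat b)-D(z,\hat b)&=\tfrac12\big(D(a',v)-D(z,v)\big)+\tfrac12\big(D(a',b)-D(z,b)\big)-t\omega(a')\\
&\geq\tfrac12D(a',v)-h-t\omega(a').
\end{align*}
Hence $\omega(a')\geq-h/t\geq-1$, and $a'\in T_h$ as soon as $t\omega(a')\leq h$. If $t\omega(a)>h$, the point $a'$ with $t\omega(a')=h$ would give $\delta_h\geq1/(2n)$, which is false for small $h$. This proves the claim, and the balance of mass yields
\begin{equation}\label{step1}
\mu(T_h)\geq c\,n\,\nu(W_h)\qquad\text{for all }h<h(n).
\end{equation}

\emph{Step 2: an upper bound for $\mu(T_h)$.} Let $a\in T_h\cap\Omega$ and $D(\frac{z_*+a}2,b)=0$. Since $D(z_*,v)\leq h/2$, two applications of \eqref{mid} with $b'=v$ give $D(z_*,b)\leq9h/2$ and $D(z,b)+D(z',b)\leq10h$. As $\nu(\partial\Omega')=0$, the balance of mass and (c) imply
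\begin{equation}\label{step2}
\nu(W_{10h})\geq\mu\Big(\frac{z_*+T_h}2\Big)\geq c\,\mu(T_h).
\end{equation}

\emph{Step 3: conclusion.} Since $n$ is arbitrary, iterating \eqref{step1} and \eqref{step2} shows that $\nu(W_h)$, and hence $\mu(T_h)$, is $O(h^k)$ for every $k$. On the other hand, fix a closed ball $B_0\subseteq\Omega\cap O\cap\{\omega>-1\}$. The functions $D(\cdot,v_h)$ are bounded on $B_0$ by a constant $C_1$, because $v_h$ and $D(z,v_h)$ are bounded. By convexity, $T_h$ contains $z_*+2^{-i}(B_0-z_*)$ whenever $2^{-i}C_1\leq h$. Using (c) $i$ times, with the least such $i$, we obtain $\mu(T_h)\geq c^i\mu(B_0)\geq c\,h^{k_0}$ for some fixed $k_0$. This is a contradiction.
\end{proof}

We can now describe the contact sets.

\begin{Proposition}\label{contact}
\leavevmode
\begin{itemize}
\item[(i)] $\Gamma_m=N_m\cap\Bc$. For $x\in\Xc\setminus\{m\}$, the set $\Gamma_x$ is a single point, which lies on $\Sph$ if $x\in\partial\X$.
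\item[(ii)] $\Gamma^u=\{m\}$ for $u\in N_m\cap\Bc$.
\item[(iii)] Let $u\in\Bc\setminus N_m$. If $\Gamma^u$ meets $\X$, or if $p$ is halving at every point of $\Xc$ on every bounded set, then $\Gamma^u$ has at most one point.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Call $x\in\Xc$ \emph{exceptional} if $\Gamma_x$ has more than one point and $C_x\neq N_x$. Suppose that exceptional points exist, and choose one, $x$, for which $\dim C_x$ is maximal.

Almost every vector $\xi$ inward at $x$ exposes a point of $\Sigma:=\Gamma_x$. If that point were always $0$, we would have $0\in\Gamma_x\subseteq N_x$ by polarity, and so $C_x=N_x$. Hence some inward $\xi$ exposes a point $z\neq0$. Since $\Gamma_x$ contains a segment, it meets $\B$, and so does the relative interior of $C_x$. We can thus choose $z'\neq z$, arbitrarily close to $z$, in the intersection of $\B$ with that relative interior. By \eqref{Cx}, $z'\in\Sigma$. Rescale $\xi$ so that $\ip{\xi}{z'-z}=-1$.

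We check the conditions of Lemma~\ref{local} with $\mu=\UU$ and $\nu=\PP$. If $z'$ is close enough to $z$, then $\Sigma_1$ lies in the open ball $O$ of radius $|z|/2$ about $z$. The density $u_d$ is comparable to a constant on $O\cap\B$, which gives (c). Condition (b) is Assumption~B. The set $M$ contains $x$ and is a closed subset of the compact set $\Gamma^{z'}$.

Let $y\in M$. The affine function $\ell_y-\ell_x$ is nonpositive on $C_x$ and vanishes at the relative interior point $z'$, so it vanishes on $C_x$. It is nonnegative on $C_y$, and
\[
C_x=C_y\cap\{\ell_y-\ell_x=0\}.
\]
If $C_y$ were the cone $N_y$, its face $C_x$ would be a cone, hence equal to its recession cone $N_x$. Thus $y$ is exceptional. By maximality, $C_y$ and $C_x$ have the same affine hull, and therefore $C_y=C_x$. It follows from \eqref{Cx} that $\Gamma_y=\Sigma$ and $N_y=N_x$. So (a) holds too, contradicting Lemma~\ref{local}.

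Consequently no point is exceptional. If $x\neq m$, then $0\notin C_x$, so $\Gamma_x$ is a single point $u$. If moreover $x\in\partial\X$, then $|u|=1$, since $(u+N_x)\cap\Bc=\{u\}$ by \eqref{Cx}. For $x=m$, either $C_m=N_m$ or $\Gamma_m=\{0\}$, and the latter also gives $C_m=N_m$.

(ii) By (i), $m\in\Gamma^u$ and $\psi(u)=\ip{u}{m}$. Any $x\in\Gamma^u$ then satisfies $\varphi(x)=\ip{u}{x-m}\leq0$, so $x=m$.

(iii) Suppose that $\Sigma:=\Gamma^u$ has more than one point. If $u\in\B$, then $\Sigma$ is compact. If $|u|=1$, then by \eqref{infinity} it can be unbounded only in the direction $u$. In both cases its support function is finite on the vectors inward for $\B$ at $u$, and one of these, $\xi$, exposes a point $z\in\Sigma$. Choose $z'\in\Sigma\setminus\{z\}$, with $z'\in\X$ if $\Sigma$ meets $\X$, and rescale $\xi$ as before.

We apply Lemma~\ref{local} with $\mu=\PP$ and $\nu=\UU$. Since $m\notin\Sigma$, part (i) gives $M=\{u\}$, and (a) follows. As $u\neq0$, (b) holds with $q\equiv1$. Condition (c) holds either by hypothesis or by Lemma~\ref{qc}(i), because $z_*\in\X$ when $z'\in\X$. This is again a contradiction.
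\end{proof}

In particular, $\Gamma^u$ is a single point for every $u\in\B$: if $u\notin N_m$, then $\Gamma^u\subseteq\X$ by (i), and (iii) applies. So $\psi$ is differentiable on $\B$. Likewise, $\varphi$ is differentiable on $\X$ by (i). Being gradients of convex functions, $\Q$ and $\F$ are continuous on these sets.

\subsection{Main result}

It remains to keep $m$ away from $\partial\X$. The examples of \cite{WL} show that Assumption~B does not suffice for this when $d\geq4$. We use the following one-sided condition.

\medskip
\noindent\textbf{Assumption C.} For every $z\in\partial\X$ and every vector $\xi$ inward at $z$, at least one of the following holds:
\begin{itemize}
\item[(C1)] $p(x+s\xi)\geq p(x)$ for all $x\in\X$ in a neighbourhood of $z$ and all $s$ in some interval $(0,s_0]$;
\item[(C2)] $p$ is halving at $z$ on a neighbourhood of $z$, and $\displaystyle\liminf_{\X\ni x\to z,\ s\downarrow0}\frac{p(x+s\xi)}{p(x)}\geq1$.
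\end{itemize}

Our tool is Alexandrov's method of moving planes. Wang and Li \cite[Lemma~6.1]{WL} use a reflection to exclude conical limits of entire solutions, and general comparison principles for transport potentials are given in \cite{LS}. Here we reflect $\varphi$ itself and keep track of a surplus of mass, the term $\PP(G)$ below. This surplus is what allows us to treat densities that are only approximately monotone.

\begin{Lemma}\label{reflection}
Let $t\in\R$ and $h\in(0,\infty]$, and let $R$ be the reflection in the hyperplane $\{x_1=t\}$. Assume that no $w\in\Xc$ satisfies $w_1>t$ and $h=\varphi(w)<\varphi(Rw)$. Then the sets
\begin{align*}
E&:=\{x\in\Xc:x_1>t,\ \varphi(x)<h,\ \varphi(x)<\varphi(Rx)\},\\
G&:=\{x\in\X:x_1>t,\ \varphi(x)<h,\ \partial_1\varphi(x)<0\}
\end{align*}
satisfy $\PP(RE)+\PP(G)\leq\PP(E)$.
\end{Lemma}

\begin{proof}
By convexity, $G\subseteq E$. Write $u^*:=(-u_1,u_2,\dots,u_d)$. Let $x\in E$ be such that $Rx\in\X$ and $u:=\F(Rx)\in\B$; this covers $\PP$-almost every point of $RE$. From $\varphi(x)<\varphi(Rx)$ we get $u_1<0$. The affine function
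\[
L(w):=\varphi(Rx)+\ip{u}{Rw-Rx}
\]
has gradient $u^*$. It satisfies $L(w)\leq\varphi(Rw)$ for all $w$, and $L(x)>\varphi(x)$. Hence the convex set $T:=\{w\in\Xc:\varphi(w)<L(w)\}$ contains $x$, and $\varphi(w)<\varphi(Rw)$ on $T$. It cannot meet $\{w_1=t\}$, so it lies in $\{w_1>t\}$. By hypothesis it cannot meet $\{\varphi=h\}$ either, so it lies in $\{\varphi<h\}$. Thus $T\subseteq E$.

The point $\Q(u^*)\in\Xc$ minimizes $\varphi-L$, and therefore belongs to $T$. This shows that $u^*$ lies in $A:=\{y\in\B:y_1>0,\ \Q(y)\in E\}$. Since $\UU$ is invariant under $u\mapsto u^*$, we conclude from \eqref{balance} that
\[
\PP(RE)\leq\UU(A)=\PP\big(E\cap\{\partial_1\varphi>0\}\big)\leq\PP(E)-\PP(G).\qedhere
\]
\end{proof}

In case (C2) we also need to know that $\varphi$ is not infinitely flat at $m$. Any polynomial bound will do. The proof compares the sublevel sets of $\varphi$ and $\psi$, as the much finer monotonicity formulas of \cite{CT,WL} do.

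\begin{Lemma}\label{growth}
Let $p$ be halving at $m$ on a neighbourhood of $m$, and let $\xi\neq0$ be inward at $m$. There are $c,k>0$ such that $\varphi(m+s\xi)\geq c\,s^k$ for all small $s>0$.
\end{Lemma}

\begin{proof}
Translate $\PP$ so that $m=0$. Then $\psi=D(\cdot,0)\geq0$, and $S_h$ shrinks to $0$ as $h\to0$. Put $b(h):=\UU(\{\psi\leq h\})$. By \eqref{mid}, $\psi(u)\leq h$ implies $\varphi\leq h$ on $\Gamma^{u/2}$, and $\varphi(x)\leq h$ implies $\psi\leq h$ on $\Gamma_{x/2}$. Since $\UU(A/2)=\UU(A)/2$ for $A\subseteq\B$, and $p$ is halving at $0$, there is $C_0\geq1$ such that
\begin{equation}\label{compare}
b(h)/2\leq\PP(S_h)\leq C_0\,b(h)\qquad\text{for small }h .
\end{equation}

We first show that $b(h)\geq c\,h^\beta$ for some $\beta\in(0,1)$. We have $b(h)=\int\rho_\theta(h)\,d\sigma(\theta)$, where $\rho_\theta(h):=\sup\{t\in[0,1):k_\theta(t)\leq h\}$, and convexity gives $\rho_\theta(2h)\leq2\rho_\theta(h)$. Let $\eta:=1/(16C_0)$ and suppose that $b(2h)>(2-\eta)b(h)$. The nonnegative function $2\rho_\theta(h)-\rho_\theta(2h)$ then has integral less than $\eta b(h)$. Hence the set
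\[
\Theta:=\{\theta:\rho_\theta(2h)\geq(2-2\eta)\rho_\theta(h)\}
\]
satisfies $\int_\Theta\rho_\theta(h)\,d\sigma\geq b(h)/2$. For $\theta\in\Theta$ and $\rho:=\rho_\theta(h)$, we have $\rho<1$, $k_\theta(\rho)=h$ and, by convexity, $\rho k_\theta'(\rho)\leq h/(1-2\eta)$. Thus $H_\theta\leq4\eta h$ on $(0,\rho]$. By \eqref{H} and the balance of mass, $b(h)/2\leq\PP(S_{4\eta h})$, and \eqref{compare} gives $b(2h)\leq2b(h)\leq4C_0\,b(4\eta h)$.

Replacing $h$ by $h/2$, we have proved that every small $h$ satisfies
\[
b\Big(\frac h2\Big)\geq\frac{b(h)}{2-\eta}\qquad\text{or}\qquad b\Big(\frac h{8C_0}\Big)\geq\frac{b(h)}{4C_0}.
\]
Choose $\beta<1$ with $2^\beta\geq2-\eta$ and $(8C_0)^\beta\geq4C_0$. For every small $h$ there is then $h'\in[h/(8C_0),h/2]$ with $b(h')/(h')^\beta\geq b(h)/h^\beta$. Iterating, and using that $b$ is positive and nondecreasing, we get $b(h)\geq c\,h^\beta$ for all small $h$.

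Now take $s$ small and $h:=\varphi(s\xi)$, so that $0<h\leq s|\xi|$. For $x\in S_h$, Lemma~\ref{qc}(ii) and the halving property give $p(x/2+s\xi/4)\geq c\,p(x)$. Apply \eqref{slab} with $v_1=0$, $v_2=s\xi$ and $E=S_h$. With $\gamma:=(1+\beta)/2<1$, we find
\[
c\,h^\beta\leq\PP(S_h)\leq C(h/s)^\gamma,
\]
that is, $h\geq c\,s^{\gamma/(\gamma-\beta)}$.
\end{proof}

The decisive step is the following.

\begin{Lemma}\label{interior}
Under Assumptions B and C, the median $m$ belongs to $\X$.
\end{Lemma}

\begin{proof}
Suppose that $m\in\partial\X$, and translate so that $m=0$. The convex hull of $N_0\cap\Sph$ is compact, and it does not contain the origin because inward vectors exist. Its point $n_*$ of least norm satisfies $\ip{n_*}{n}\geq|n_*|^2>0$ for all $n\in N_0\cap\Sph$. Rotate so that $e:=n_*/|n_*|$ is the first coordinate vector. Then
\[
\X\subseteq\{x_1<0\},\qquad -e\text{ is inward at }0,\qquad n_1>0\text{ for all }n\in N_0\cap\Sph .
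\]
We use Assumption~C with $z=0$ and $\xi=-e$.

\emph{Step 1: balls on which $\partial_1\varphi<0$.} Fix $c_1\in(0,1/3)$ such that the closed ball $V_s$ of radius $c_1s$ about $-se$ lies in $\X$ for all small $s>0$. Put $\tau_s:=\varphi(-se)\in(0,s]$, and let $V_s'\subseteq V_s$ be the concentric ball of radius $c_1\tau_s$. For $w\in V'_s$, the Lipschitz bound gives $\varphi(w+se)\leq\tau_s/3<\varphi(w)$. Hence $\partial_1\varphi<0$ on $V_s'$, and clearly $\PP(V_s')>0$.

In case (C2), fix a small $s_1$. The density $p$ is bounded away from zero on the union of the balls $V_s$ with $s_1/2\leq s\leq s_1$. Since $V_{s/2}=V_s/2$, repeated halving shows that $p$ is at least a fixed power of $s$ on $V_s$ for small $s$. Together with Lemma~\ref{growth}, this gives $k_1>0$ such that
\begin{equation}\label{poly}
\PP(V'_s)\geq c\,s^{k_1}\qquad\text{for small }s .
\end{equation}

Put $\varepsilon:=0$ in case (C1). In case (C2), choose $\varepsilon\in(0,1)$ with $\varepsilon/(1-\varepsilon)<3^{-k_1}$. There are $r,s_0>0$ such that, for $|x|\leq r$ and $0<s\leq s_0$,
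\begin{equation}\label{mono}
x-se\in\X\ \text{ if }x\in\Xc,\qquad p(x-se)\geq(1-\varepsilon)p(x)\ \text{ if }x\in\X .
\end{equation}

\emph{Step 2: localization.} By Proposition~\ref{contact}(i), $\varphi$ is differentiable at every $x\in\partial\X\setminus\{0\}$, with $|\nabla\varphi(x)|=1$. As $x\to0$, these gradients can accumulate only in $\Gamma_0\cap\Sph=N_0\cap\Sph$. After reducing $r$, we thus have $\partial_1\varphi(x)>0$ for all $x\in\partial\X$ with $0<|x|\leq r$.

Fix $h>0$ such that $\{\varphi\leq h\}\subseteq r\B$. The compact, possibly empty, set $Z:=\{x\in\Xc:x_1=0,\ \varphi(x)=h\}$ lies in $\partial\X\setminus\{0\}$. It is therefore contained in the open set of points of $\R^d$ at which all subgradients of $\varphi$ have a positive first coordinate. By compactness, there is $\lambda_0\in(0,s_0/2)$ such that
\begin{equation}\label{outer}
w\in\Xc,\ \ \varphi(w)=h,\ \ w_1>-\lambda_0\quad\Longrightarrow\quad s\mapsto\varphi(w-se)\text{ is strictly decreasing on }[0,2\lambda_0].
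\end{equation}
For $0<\lambda\leq\lambda_0$, Lemma~\ref{reflection} thus applies with $t=-\lambda$. Denote the corresponding reflection and sets by $R_\lambda$, $E_\lambda$ and $G_\lambda$. By \eqref{mono}, $\PP(R_\lambda E_\lambda)\geq(1-\varepsilon)\PP(E_\lambda)$, and so
\begin{equation}\label{gain}
\PP(G_\lambda)\leq\varepsilon\,\PP(E_\lambda).
\end{equation}
Moreover, $V'_{\lambda/2}\subseteq G_\lambda$ for small $\lambda$. In case (C1) this already contradicts \eqref{gain}.

\emph{Step 3: iteration in case (C2).} We claim that
\[
E_\lambda-2\lambda e\subseteq G_{3\lambda}\qquad\text{for }3\lambda\leq\lambda_0 .
\]
Let $x\in E_\lambda$ and $y:=x-2\lambda e$. Then $y\in\X$ and $-3\lambda<y_1\leq(R_\lambda x)_1<x_1$. The three points $y$, $R_\lambda x$, $x$ lie on a line parallel to $e$, and $\varphi(R_\lambda x)>\varphi(x)$, so convexity gives $\partial_1\varphi(y)<0$. If we had $\varphi(y)\geq h$, some $w\in[x,y]$ would satisfy $\varphi(w)=h>\varphi(x)$. The function $s\mapsto\varphi(w-se)$ would then be increasing for $s\geq0$, contrary to \eqref{outer}. This proves the claim.

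By \eqref{mono}, the claim yields $(1-\varepsilon)\PP(E_\lambda)\leq\PP(G_{3\lambda})$. Combining this with \eqref{gain}, we obtain
\[
\PP(G_\lambda)\leq\frac{\varepsilon}{1-\varepsilon}\,\PP(G_{3\lambda}).
\]
For $\lambda=3^{-j}\lambda_0$ with $j$ large, it follows from \eqref{poly} that $c\,3^{-jk_1}\leq\PP(G_\lambda)\leq(\varepsilon/(1-\varepsilon))^j$. This contradicts the choice of $\varepsilon$.
\end{proof}

To describe $\Q$ at the unit sphere, we compactify $\R^d$ by adding a point $\infty\theta$ for each $\theta\in\Sph$, with $x_n\to\infty\theta$ when $|x_n|\to\infty$ and $x_n/|x_n|\to\theta$. Let $\widehat\X$ be the closure of $\X$ in this space. It consists of $\Xc$ and of the points $\infty\theta$ for which $\theta$ is a recession direction of $\Xc$; in particular, $\widehat\X=\Xc$ if $\X$ is bounded. Our last condition is implied by Assumption~A.

\medskip
\noindent\textbf{Assumption D.} The density $p$ is halving at every point of $\Xc$ on every bounded set.

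\begin{Theorem}\label{main}
Let $\PP$ have a density $p$ that satisfies Assumption~B on the open convex set $\X\subseteq\R^d$ and vanishes elsewhere.
\begin{itemize}
\item[(i)] The median set is a single point $m$. The map $\Q$ is continuous on $\B$, with $\Q^{-1}(m)=N_m\cap\B$, and $\Q$ and $\F$ are mutually inverse homeomorphisms between $\B\setminus N_m$ and $\X\setminus\{m\}$. If $p\in\mathcal C^{k,\alpha}_{\rm loc}(\X)$ for some integer $k\geq0$ and $\alpha\in(0,1)$, they are diffeomorphisms of class $\mathcal C^{k+1,\alpha}_{\rm loc}$ between these sets.
\item[(ii)] If Assumption~C holds, then $m\in\X$, and $\Q$ and $\F$ are mutually inverse homeomorphisms between $\B$ and $\X$. Moreover, $\F$ is defined and continuous on $\R^d$, and $|\F|=1$ outside $\X$.
\item[(iii)] If Assumption~D holds, then $\Q$ extends to a continuous map from $\Bc$ onto $\widehat\X$, under which every point other than $m$ has exactly one preimage. If Assumptions C and D both hold, this extension is a homeomorphism.
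\end{itemize}
\end{Theorem}

\begin{proof}
(i) The uniqueness of $m$, the continuity of $\Q$ on $\B$ and of $\F$ on $\X$, the description of $\Q^{-1}(m)$, and the inclusion $\Q(\B\setminus N_m)\subseteq\X\setminus\{m\}$ were obtained in Section~2.2. Let $x\in\X\setminus\{m\}$ and $u:=\F(x)$. Parts (ii) and (iii) of Proposition~\ref{contact} give $u\notin N_m$ and $\Gamma^u=\{x\}$. By \eqref{ray}, this forces $|u|<1$. So $\F$ maps $\X\setminus\{m\}$ into $\B\setminus N_m$, and the two maps are inverses of each other.

On the open set $\B\setminus N_m$, the potential $\psi$ is therefore a strictly convex Alexandrov solution of $\det D^2\psi=u_d/p(\nabla\psi)$, whose right-hand side is locally bounded away from $0$ and $\infty$. Such solutions have locally H\"older continuous gradients \cite{Ca3}, and are of class $\mathcal C^{2,\alpha'}_{\rm loc}$ where the right-hand side is of class $\mathcal C^{0,\alpha'}$, $0<\alpha'<1$ \cite{Ca2}. If $p\in\mathcal C_{\rm loc}^{k,\alpha}(\X)$, these results and the usual Schauder bootstrap (see \cite{Fi}) give $\psi\in\mathcal C^{k+2,\alpha}_{\rm loc}(\B\setminus N_m)$. The inverse function theorem gives the regularity of $\F$.

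(ii) By Lemma~\ref{interior}, $m\in\X$. Hence $N_m=\{0\}$ and $\F(m)=0$, and the first assertion follows from (i). If $\partial\varphi(x)$ contained two points for some $x\in\R^d$, it would contain a segment of $\B$ on which $\Q\equiv x$, which is impossible. So $\varphi$ is continuously differentiable on $\R^d$. If $|\F(x)|<1$, then $x=\Q(\F(x))\in\X$.

(iii) Consider the set
\[
\mathcal G:=\{(u,x)\in\Bc\times\Xc:D(u,x)=0\}\cup\{(\theta,\infty\theta):\infty\theta\in\widehat\X\}.
\]
By \eqref{infinity} and the lower semicontinuity of $D$, it is closed in the compact space $\Bc\times\widehat\X$. Its first projection is closed and contains $\B$, so every $u\in\Bc$ is paired with at least one point. By Proposition~\ref{contact}, $u$ is paired with at most one finite point. It cannot be paired with both a finite point $x$ and $\infty u$, because the half-line $\{x+tu:t\geq0\}$ would then lie in $\Xc$ and, by \eqref{ray}, in $\Gamma^u$.

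Thus $\mathcal G$ is the graph of a map $\Bc\to\widehat\X$ extending $\Q$, and this map is continuous since its graph is compact. The preimage of $x\in\Xc$ is $\Gamma_x$, and the preimage of $\infty\theta$ is $\{\theta\}$. These sets are nonempty, and all but $\Gamma_m=N_m\cap\Bc$ are singletons. Under Assumption~C, $\Gamma_m=\{0\}$, and a continuous bijection between compact Hausdorff spaces is a homeomorphism.
\end{proof}

\begin{Corollary}\label{classes}
The quantile function $\Q$ is a homeomorphism from $\B$ onto $\X$ in each of the following cases.
\begin{itemize}
\item[(a)] $p=g\,e^{-V}$, with $V$ convex on $\X$ and $g$ positive and locally Lipschitz on $\Xc$. This includes every log-concave density.
\item[(b)] $p$ is quasi-concave on $\X$ and extends continuously to $\Xc$.
\item[(c)] $p=g\,\rho^\kappa$, with $\rho$ positive and concave on $\X$, $\kappa\geq0$, and $g$ positive and continuous on $\Xc$.
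\end{itemize}
In case (c), $\Q$ extends to a homeomorphism from $\Bc$ onto $\widehat\X$.
\end{Corollary}

\begin{proof}
Assumption~B holds with $q=e^{-V}$, $q=p$ and $q=\rho^\kappa$, respectively, since convex functions are bounded below on bounded sets. Let $\xi$ be inward at $z\in\partial\X$, and fix $s_0$ with $z+s_0\xi\in\X$. Below, $x\in\X$ is close to $z$ and $0<s\leq s_0$.

(a) Extend $V$ to $\Xc$ by lower semicontinuity. Convexity gives
\[
V(x+s\xi)-V(x)\leq\frac s{s_0}\big(V(x+s_0\xi)-V(x)\big)\leq\frac s{s_0}\big(C-V(x)\big).
\]
If $V(z)=\infty$, then $V(x)\to\infty$ as $x\to z$, and (C1) follows because $\log g$ is Lipschitz near $z$. If $V(z)<\infty$, the right-hand side is at most $Cs$, and $V(\frac{x+z}2)\leq\frac12(V(x)+V(z))\leq V(x)+C$. So (C2) holds.

(b) If the extension of $p$ is positive at $z$, then (C2) holds by continuity. If it vanishes at $z$, then $p(x+s\xi)\geq\min(p(x),p(x+s_0\xi))=p(x)$, which is (C1).

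(c) Concavity and positivity give $\rho(x+s\xi)\geq(1-s/s_0)\rho(x)$, as well as $\rho(\frac{a+y}2)\geq\rho(y)/2$ for all $a\in\Xc$ and $y\in\X$. Hence (C2) and Assumption~D hold.
\end{proof}

Case (c) contains the Dirichlet distributions with parameters at least $1$, products of Gamma distributions with shape parameters at least $1$, and the Wishart distributions with bounded density. Case (a) contains all products of positive $\mathcal C^1$ densities on $(0,\infty)$ that are log-concave near $0$. Lognormal and inverse Gaussian densities are of this kind, and they vanish to infinite order. If in (c) the function $g$ is only bounded away from $0$ and $\infty$ on bounded sets, Assumptions B and D still hold, so $\Q$ still extends continuously to $\Bc$. We do not know whether such an extension exists for every log-concave density.

\section{Some further properties of center-outward quantiles}

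We close with two consequences of Section~2. The first shows that, for a bounded support, quantile functions converge uniformly on the whole ball, and not only on its compact subsets. It applies almost surely to the empirical measures of an i.i.d.\ sample from $\PP$.

\begin{Proposition}
Let $\X$ be bounded and let $p$ satisfy Assumptions B and D. Let $\PP_n$ be probability measures on $\Xc$ converging weakly to $\PP$, and let $\psi_n$ be convex functions on $\B$ whose gradients push $\UU$ forward to $\PP_n$. Then
\[
\sup_{u\in\B}\ \sup_{x\in\partial\psi_n(u)}|x-\Q(u)|\longrightarrow0 .
\]
\end{Proposition}

\begin{proof}
Normalize $\psi_n(0)=0$. Since $\partial\psi_n(\B)\subseteq\Xc$, the functions $\psi_n$ are uniformly Lipschitz. Along a uniformly convergent subsequence their gradients converge almost everywhere, so the gradient of the limit pushes $\UU$ forward to $\PP$. By uniqueness, $\psi_n\to\psi$ uniformly.

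Let $u_n\in\B$ and $x_n\in\partial\psi_n(u_n)$. Every subsequence has a further subsequence along which $u_n\to u\in\Bc$ and $x_n\to x\in\Xc$. Passing to the limit in the subgradient inequality gives $D(u,x)=0$. So $x$ is the value at $u$ of the continuous extension in Theorem~\ref{main}(iii), and $|x_n-\Q(u_n)|\to0$ along that subsequence.
\end{proof}

The second result is the global form of the reflection argument. It locates the median without any need to solve the transportation problem.

\begin{Proposition}
Let $p$ satisfy Assumption~B, let $e\in\Sph$ and $t\in\R$, and let $R$ be the reflection in the hyperplane $\{\ip{x}{e}=t\}$. Assume that $p(x)\leq p(Rx)$ whenever $\ip{x}{e}>t$. Then $\ip{\Q(u)}{e}\leq t$ for all $u\in\B$ with $\ip{u}{e}\leq0$. In particular, $\ip{m}{e}\leq t$.
\end{Proposition}

\begin{proof}
Rotate so that $e$ is the first coordinate vector, and apply Lemma~\ref{reflection} with $h=\infty$. Since $\PP(RE)\geq\PP(E)$, we get $\PP(G)=0$. But $\PP(G)$ is the $\UU$-probability of the open set $\{u\in\B:\ip{u}{e}<0,\ \ip{\Q(u)}{e}>t\}$. This set is therefore empty, and the case $\ip{u}{e}=0$ follows by continuity.
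\end{proof}

For the uniform distribution on a convex body, the hypothesis says that the cap beyond the hyperplane can be folded into the body. The center-outward median therefore lies in the \emph{heart} of the body, the set introduced in \cite{BMS} to locate the hot spots of a convex conductor.

\end{document}
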